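# Stability and Regret of λ-CLEAC via One Comparison Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented control aims to follow a machine-learned black-box controller when it does well and to keep the safety of a model-based controller when it does not. Shen, Wierman and Qu (2024) proposed λ-CLEAC for this purpose, and their main result bounds its state norm and its regret. We prove both guarantees in a few lines, under the original assumptions. One inequality compares two trajectories that share their disturbances: its row sums give stability, and its column sums give regret. The formula for the confidence parameters is never used. Our constants differ from the printed ones, and a correction is unavoidable, because both printed inequalities are false in some parameter ranges. We give counterexamples and show that our constants are tight.

**Keywords:** Learning-augmented control, disturbance response control, stability, regret

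## 1. Introduction

A learned controller may achieve low cost while offering no assurance about the size of the state. It is natural to blend it with a trusted model-based controller. For state feedback this is delicate, since an average of two stabilizing gains can be destabilizing (Li et al. (2022)).

Shen et al. (2024) avoid this obstacle by writing both controllers in the Disturbance Response Control (DRC) form of Simchowitz et al. (2020). Their algorithm, λ-CLEAC, averages the two suggested actions with an adaptive weight $\lambda_t$. Their main result consists of a uniform bound on the state (their Theorem 7) and a regret bound relative to the learned controller (their Theorem 9).

The stability argument outlined in their Section 3.2 has three steps. For a constant weight, the state is a mixture of the two controllers' states. For a varying weight, it is shown to stay near the moving mixture $\lambda_t x_t^{\rm ml}+(1-\lambda_t)x_t^{\rm mb}$. Finally, the formula for $\lambda_t$ keeps this mixture below a threshold. This raises the question: *Do the guarantees require the moving mixture or the threshold rule at all?*

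**Contributions.** We show that they require neither. We compare the state directly with the model-based trajectory to get stability (Theorem 5), and directly with the learned trajectory to get regret (Theorem 6). Both comparisons are the same inequality, and all three steps above disappear. Appendix A is the entire proof.

The two published inequalities cannot be proved exactly as printed. The state bound has $1-\rho^2$ where $1-\rho$ is needed, and the regret bound lacks a term for the action cost. We identify when our bounds imply the printed ones, and give counterexamples outside those ranges (Section 3.3). The qualitative conclusions, a bounded state and inherited sublinear regret, remain valid. The argument also extends to time-varying systems and to model mismatch (Section 4).

**Related Work.** The tools used here are standard. The contribution is the shorter route to these guarantees, together with their correct constants.

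*Analysis of λ-CLEAC.* The closest work is Shen et al. (2024), and we know of no other proof of its guarantees. Its detailed proofs are in an online appendix that was not available to us. Our comparison is therefore with its published statements and outline, and its regret proof may share steps with ours.

*Input-output gains.* Lemma 4 is the classical fact that a summable impulse response has finite gain on both $\ell_\infty$ and $\ell_1$ (Desoer and Vidyasagar (1975)). Comparing costs by unrolling the dynamics is common in online control (Agarwal et al. (2019); Simchowitz et al. (2020)).

*Switching and blending controllers.* The idea that a Youla-type parameterization preserves stability under arbitrary switching appears, for linear controllers, in Hespanha and Morse (2002); see also Niemann et al. (2004). Theorem 5 is an elementary instance of this idea. More recently, Xu (2026) tracks a moving average of counterfactual trajectories, using the same cancellation of the common disturbance as we do, and Nakamura et al. (2026) switch among controllers of a nonlinear system. Both pay for changes of the selected controller or weights. No such charge is needed here, because each guarantee has one fixed comparator.

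## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

We work in the setting of Shen et al. (2024). The system is linear time-invariant (LTI),

$$x_{t+1}=Ax_t+Bu_t+w_t, \tag{1}$$

with states $x_t\in\mathbb R^n$, actions $u_t\in\mathbb R^m$, disturbances $w_t$ and a fixed $x_0$. There are constants $C_A>0$ and $\rho\in(0,1)$ with $\|A^t\|\le C_A\rho^t$ for all $t\ge0$. The vector norms are arbitrary, matrices carry the induced norms, and gradients carry the dual norms $\|\cdot\|_*$. We write

$$\Gamma=\frac{C_A\|B\|}{1-\rho}.$$

**Definition 1** *Let $b_t$ and $c_t$ be convex and differentiable. The **cost** of a controller is $\sum_{t=0}^T\big(b_t(x_t)+c_t(u_t)\big)$. Its **regret** is its cost minus the offline optimal cost.*

### 2.2. DRC parameterization and λ-CLEAC

**Definition 2** *The **natural states** are given by $x_0^n=x_0$ and $x_{t+1}^n=Ax_t^n+w_t$, with $x_t^n=0$ for $t<0$. A **DRC controller** with memory $h$ is a map $\mathcal G$, possibly nonlinear, that plays $\mathcal G(x_{t-h}^n,\dots,x_t^n)$ at time $t$.*

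We are given DRC controllers $\mathcal G^{\rm ml}$ (machine-learned) and $\mathcal G^{\rm mb}$ (model-based). Let $(x_t^{\rm ml},u_t^{\rm ml})$ and $(x_t^{\rm mb},u_t^{\rm mb})$ be their trajectories in (1), with the same $x_0$ and the same disturbances. Natural states do not depend on actions. Hence, whatever has been played so far, each controller suggests the action it would have played alone.

**Assumption 3** *There are constants $R_{\rm mb},U>0$ such that, for all $t\ge0$,*

*(a) $\|x_t^{\rm mb}\|\le R_{\rm mb}$;*

*(b) $\|u_t^{\rm ml}\|\le U$ and $\|u_t^{\rm mb}\|\le U$.*

This is Assumption 6 of Shen et al. (2024). Given a threshold parameter $L\ge0$, λ-CLEAC plays

$$u_t=\lambda_tu_t^{\rm ml}+(1-\lambda_t)u_t^{\rm mb}, \tag{2}$$

where

$$\lambda_t=\begin{cases}1,&\text{if }\|x_t^{\rm ml}\|\le R_{\rm mb}+L,\\[2pt] \dfrac{L}{\|x_t^{\rm ml}\|-R_{\rm mb}},&\text{otherwise.}\end{cases}$$

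The *stability violation* is $\mathrm{SV}_t=1-\lambda_t$. Clearly $\lambda_t\in[0,1]$. Also $\lambda_0=1$, since $\|x_0^{\rm ml}\|=\|x_0^{\rm mb}\|\le R_{\rm mb}$. The guarantees below use nothing else about the weights.

## 3. Main Results

We first state the comparison inequality (Section 3.1), then the two guarantees (Section 3.2). Finally, we relate them to the published bounds and show that they are tight (Section 3.3).

### 3.1. Comparing two trajectories

Let $g_{t,i}=\|A^{t-1-i}B\|$ for $0\le i<t$. This number measures the effect of the action at time $i$ on the state at time $t$.

**Lemma 4** *Any two trajectories $(x_t,u_t)$ and $(x'_t,u'_t)$ of (1) with the same initial state and disturbances satisfy*

$$\|x_t-x'_t\|\le\sum_{i<t}g_{t,i}\,\|u_i-u'_i\|. \tag{3}$$

*Every row sum $\sum_{i<t}g_{t,i}$ and every column sum $\sum_{t>i}g_{t,i}$ is at most $\Gamma$.*

The proof is in Appendix A.1. A row collects the effect of all past actions on one state, which is what matters for stability. A column collects the effect of one action on all later states, which is what matters for regret.

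### 3.2. Stability and Regret Guarantees

Taking the model-based trajectory as the comparator gives the first guarantee, proved in Appendix A.2. A uniform bound of this kind is what ISS-stability means in Theorem 7 of Shen et al. (2024).

**Theorem 5** *Under Assumption 3, λ-CLEAC satisfies, for all $t\ge0$,*

$$\|x_t\|\le R_{\rm mb}+2U\Gamma=R_{\rm mb}+\frac{2C_AU\|B\|}{1-\rho}. \tag{4}$$

*The same holds for (2) with any weights $\lambda_t\in[0,1]$.*

Taking the learned trajectory instead gives the second guarantee, proved in Appendix A.3. As in the original statement, gradients are evaluated only along the algorithm's own trajectory:

$$C_b=\max_{1\le t\le T}\|\nabla b_t(x_t)\|_*,\qquad C_c=\max_{1\le t\le T}\|\nabla c_t(u_t)\|_*.$$

**Theorem 6** *Under Assumption 3,*

$$\mathsf{Regret}(\lambda\text{-CLEAC})\le\mathsf{Regret}(\mathcal G^{\rm ml})+2U(C_b\Gamma+C_c)\sum_{t=1}^T\mathrm{SV}_t. \tag{5}$$

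*The same holds for (2) with any weights $\lambda_t\in[0,1]$ such that $\lambda_0=1$. In particular, if $C_b,C_c\in O(1)$ and both $\mathsf{Regret}(\mathcal G^{\rm ml})$ and $\sum_{t=1}^T\mathrm{SV}_t$ are $o(T)$, then the regret of λ-CLEAC is $o(T)$.*

The original statement likewise takes its gradient constant to be $O(1)$. By (4) and $\|u_t\|\le U$, this holds whenever the cost gradients are bounded on bounded sets uniformly in $t$, for example when the costs are time-invariant.

### 3.3. Tightness and the Published Bounds

In our notation, Theorems 7 and 9 of Shen et al. (2024) assert

$$\|x_t\|\le R_{\rm mb}+L+\frac{2C_AU\|B\|}{1-\rho^2}=R_{\rm mb}+L+\frac{2U\Gamma}{1+\rho}, \tag{S}$$

$$\mathsf{Regret}(\lambda\text{-CLEAC})\le\mathsf{Regret}(\mathcal G^{\rm ml})+4C_LU\Gamma\sum_{t=1}^T\mathrm{SV}_t, \tag{R}$$

where $C_L=\max_t\|\nabla h_t(x_t)\|$. The published text does not define $h_t$. If it is the state cost, then $C_L=C_b$. A more generous reading is $C_L=\max\{C_b,C_c\}$.

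Comparing right-hand sides shows that

$$\text{(4) implies (S) if }\ L\ge\frac{2\rho U\Gamma}{1+\rho},\qquad\text{(5) implies (R) if }\ C_b\Gamma+C_c\le2C_L\Gamma. \tag{6}$$

If $1-\rho^2$ is a misprint for $1-\rho$, then (4) gives the intended bound for every $L$ and removes the term $L$ from it. With no action cost, (5) gives (R) with 2 in place of 4. Under the generous reading of $C_L$, it gives (R) for all costs as soon as $\Gamma\ge1$.

The next result, proved in Appendix B, shows that the conditions in (6) cannot be dropped. The algorithm must know $R_{\rm mb}$ in advance, so we use only instances in which Assumption 3 holds uniformly over a ball of disturbances.

**Proposition 7** *Fix $\rho\in(0,1)$, $U,\beta>0$ and $L\ge0$. Consider λ-CLEAC on instances with Euclidean norms, $x_0=0$, $C_A=1$ and $\|B\|=\beta$. Require that the disturbances be bounded by some $W$, and that Assumption 3 hold with the same $R_{\rm mb}$ and $U$ for every disturbance sequence bounded by $W$.*

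*(a) The supremum of $\|x_t\|-R_{\rm mb}$ over these instances and all $t$ is $2U\Gamma$.*

*(b) If $L<2U\Gamma$, then for any prescribed $C_b,C_c\ge0$ there is such an instance with*

$$\lim_{T\to\infty}\frac{\mathsf{Regret}(\lambda\text{-CLEAC})-\mathsf{Regret}(\mathcal G^{\rm ml})}{\sum_{t=1}^T\mathrm{SV}_t}=2U(C_b\Gamma+C_c).$$

The case excluded in (b) is trivial. If $L\ge2U\Gamma$, then Theorem 5 with all weights equal to 1 gives $\|x_t^{\rm ml}\|\le R_{\rm mb}+L$, so λ-CLEAC coincides with $\mathcal G^{\rm ml}$.

Apart from this case, for $C_A=1$, each published inequality either follows from ours or has a counterexample with the same parameters. Part (a) also shows that lowering $L$ does not improve the worst-case excess of the state over $R_{\rm mb}$, although it may help on a particular instance.

## 4. Beyond LTI

The proofs use only the row and column sums in Lemma 4, so they carry over to other models. Shen et al. (2024) state two extensions informally. We give versions with explicit hypotheses, proved in Appendix C.

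**LTV.** Consider the linear time-varying system $x_{t+1}=A_tx_t+B_tu_t+w_t$, with natural states $x_{t+1}^n=A_tx_t^n+w_t$.

**Proposition 8** *Suppose that $\|B_t\|\le\bar B$ and $\|A_{t-1}\cdots A_i\|\le C_A\rho^{t-i}$ for all $t\ge i\ge0$, where an empty product is the identity. Then Theorems 5 and 6 hold with $\bar B$ in place of $\|B\|$.*

**LTI with model mismatch.** Consider $x_{t+1}=Ax_t+Bu_t+w_t+r(x_t)$, where $r$ is unknown and $\epsilon$-Lipschitz. Every controller, including λ-CLEAC, now uses its own observed residual $x_{t+1}-Ax_t-Bu_t$ in place of $w_t$ in the computations of Section 2.2. Put $\kappa=C_A\epsilon/(1-\rho)$.

**Proposition 9** *Suppose that $\kappa<1$, and let $\Gamma_\epsilon=\Gamma/(1-\kappa)$. Suppose that both DRC maps take values of norm at most $U$, and that $\mathcal G^{\rm mb}$ run alone keeps the state norm at most $R_{\rm mb}$. Then λ-CLEAC satisfies $\|x_t\|\le R_{\rm mb}+2U\Gamma_\epsilon$. If, in addition, $\mathcal G^{\rm ml}$ is $K$-Lipschitz with respect to the largest norm of its arguments, then*

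$$\mathsf{Regret}(\lambda\text{-CLEAC})\le\mathsf{Regret}(\mathcal G^{\rm ml})+2U(C_b\Gamma_\epsilon+C_c)\Big(\sum_{t=1}^T\mathrm{SV}_t+K\kappa\Gamma_\epsilon T\Big).$$

The last term is $O(\epsilon T)$, as in Theorem 11 of Shen et al. (2024). That theorem concerns a modified algorithm defined in their appendix, so Proposition 9 is an analogue of it and not a new proof of it.

## 5. A Numerical Example

The failure of (S) can be checked by hand. Work in Euclidean $\mathbb R^2$ with $x_0=0$ and

$$A=\begin{pmatrix}0&0\\1/4&0\end{pmatrix},\qquad B=I,\qquad C_A=1,\qquad\rho=\tfrac14,\qquad L=\tfrac1{10}.$$

Let $a_t$ be the first coordinate of $x_t^n$. The model-based controller plays $-(a_t/8)e_2$. The learned controller plays $e_1$ if $a_t=0$ and $e_2$ otherwise. With $w_{-1}=0$, we have $a_t=\langle w_{t-1},e_1\rangle$ and $x_{t+1}^{\rm mb}=w_t+(a_t/8)e_2$. Thus Assumption 3 holds with $R_{\rm mb}=9$ and $U=1$ for all disturbances of norm at most 8.

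Take $w_0=8e_1$ and $w_1=8e_2$. Then $x_1=x_1^{\rm ml}=9e_1$, so $\lambda_1=1$ and $x_2=x_2^{\rm ml}=11.25\,e_2$. The right side of (S) is $9+\frac1{10}+\frac{32}{15}<11.24$, so (S) fails. The right side of (4) is $9+\frac83\approx11.67$.

The same run shows why the action cost must enter the regret bound. Let $T=2$, $b_t=0$ and $c_t(u)=\|u-e_1\|^2$. We have $u_2^{\rm ml}=e_1$, $u_2^{\rm mb}=0$ and $\lambda_2=2/45$. Hence λ-CLEAC pays $(43/45)^2$ more than $\mathcal G^{\rm ml}$, while (R) with $C_L=C_b=0$ allows no excess.

## 6. Concluding Remarks

The stability and regret guarantees of λ-CLEAC are a row sum and a column sum of one inequality. They rest on bounded actions and a stable plant, and they do not depend on how the confidence parameters are selected. A natural next step is to use this freedom to choose the weights from observed costs, since Theorem 5 keeps the state bounded under any such choice.

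## Appendix A. Proofs of the Main Results

### A.1. Proof of Lemma 4

Subtracting the two copies of (1) cancels the disturbance. Since $x_0=x'_0$, induction gives

$$x_t-x'_t=\sum_{i<t}A^{t-1-i}B(u_i-u'_i).$$

Taking norms gives (3). Each row or column sum is at most $\sum_{k\ge0}C_A\rho^k\|B\|=\Gamma$. ∎

### A.2. Proof of Theorem 5

By (2), $\|u_i-u_i^{\rm mb}\|=\lambda_i\|u_i^{\rm ml}-u_i^{\rm mb}\|\le2U$. Hence (3) and the row sum bound give

$$\|x_t\|\le\|x_t^{\rm mb}\|+2U\sum_{i<t}g_{t,i}\le R_{\rm mb}+2U\Gamma.\qquad∎$$

### A.3. Proof of Theorem 6

Let $d_t=\|u_t-u_t^{\rm ml}\|$. By (2), $d_t\le2U\,\mathrm{SV}_t$, and in particular $d_0=0$. In the difference of the two regrets, the optimal cost and the costs at time 0 cancel. Convexity, followed by (3) and the column sum bound, gives

$$\begin{aligned}
\mathsf{Regret}(\lambda\text{-CLEAC})-\mathsf{Regret}(\mathcal G^{\rm ml})
&\le\sum_{t=1}^T\Big(\langle\nabla b_t(x_t),x_t-x_t^{\rm ml}\rangle+\langle\nabla c_t(u_t),u_t-u_t^{\rm ml}\rangle\Big)\\
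&\le C_b\sum_{i=1}^Td_i\sum_{t>i}g_{t,i}+C_c\sum_{t=1}^Td_t\\
&\le2U(C_b\Gamma+C_c)\sum_{t=1}^T\mathrm{SV}_t.
\end{aligned}$$

This is (5), and the $o(T)$ statement follows at once. ∎

## Appendix B. Proof of Proposition 7

Divide actions by $U$, and divide states, disturbances, $R_{\rm mb}$ and $L$ by $\beta U$. This leaves the weights unchanged and replaces $C_b,C_c$ by $\beta UC_b,UC_c$. We may therefore assume $U=\beta=1$, so that $\Gamma=1/(1-\rho)$.

### B.1. The state bound

Theorem 5 gives the upper bound. For the lower bound, fix $N\ge2$ and $0<\sigma<\rho$, and write $s_k(z)=1+z+\dots+z^{k-1}$. Let $S$ be the shift on $\mathbb R^N$, with $Se_k=e_{k+1}$ for $k<N$ and $Se_N=0$. Set

$$A=\rho S,\qquad B=I,\qquad W=\frac1{(\rho-\sigma)s_{N-1}(\sigma)},\qquad R_{\rm mb}=Ws_N(\sigma).$$

Let $u_t^{\rm mb}=-(\rho-\sigma)Sx_t^{\rm mb}$. Since $S^N=0$,

$$x_t^{\rm mb}=\sum_{k=0}^{N-1}\sigma^kS^kw_{t-1-k},$$

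where $w_j=0$ for $j<0$. As $w_j=x_{j+1}^n-Ax_j^n$, this is a linear DRC controller with memory $N$. For all disturbances bounded by $W$, it satisfies $\|x_t^{\rm mb}\|\le R_{\rm mb}$ and $\|u_t^{\rm mb}\|\le(\rho-\sigma)Ws_{N-1}(\sigma)=1$.

Let the learned controller play $e_1$ if $x_t^n=0$ and $Sx_t^n/\|x_t^n\|$ otherwise. Its actions have norm at most 1. Take $w_t=We_{t+1}$ for $t<N$ and $w_t=0$ afterwards. By induction, for $1\le t\le N$,

$$x_t^n=Ws_t(\rho)e_t,\qquad u_{t-1}^{\rm ml}=e_t,\qquad x_t^{\rm ml}=(W+1)s_t(\rho)e_t.$$

As $\sigma\uparrow\rho$, we have $W\to\infty$ and $s_N(\sigma)\to s_N(\rho)>s_{N-1}(\rho)$. So eventually $(W+1)s_{N-1}(\rho)\le R_{\rm mb}$. Then $\lambda_0=\dots=\lambda_{N-1}=1$ for every $L\ge0$, and $x_N=x_N^{\rm ml}$. Consequently,

$$\|x_N\|-R_{\rm mb}=s_N(\rho)+\frac{s_N(\rho)-s_N(\sigma)}{(\rho-\sigma)s_{N-1}(\sigma)}\ \longrightarrow\ s_N(\rho)+\frac{s_N'(\rho)}{s_{N-1}(\rho)}.$$

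As $N\to\infty$, we have $s_N(\rho)\to\Gamma$ and $s_N'(\rho)\to\Gamma^2$, so the last expression tends to $2\Gamma$. ∎

### B.2. The regret bound

Take the scalar system with $A=\rho$ and $B=1$, and set

$$W=2/\rho,\qquad R_{\rm mb}=W+\Gamma=(W-1)\Gamma.$$

Let $u_t^{\rm ml}=1$. Let $u_t^{\rm mb}=-1$ if $x_t^n\ge0$ and $u_t^{\rm mb}=1$ otherwise.

We first check Assumption 3(a) for all disturbances bounded by $W$. By induction, it suffices to show that $|x_t^{\rm mb}|\le R_{\rm mb}$ implies $|\rho x_t^{\rm mb}+u_t^{\rm mb}|\le\Gamma$. If $|x_t^{\rm mb}|\le\Gamma$, this follows from $\rho\Gamma+1=\Gamma$. Otherwise $x_t^{\rm mb}$ and $x_t^n$ have the same sign, because $|x_t^{\rm mb}-x_t^n|\le\Gamma$ by Lemma 4. In that case,

$$|\rho x_t^{\rm mb}+u_t^{\rm mb}|=\big|\rho|x_t^{\rm mb}|-1\big|\le\max\{1,\rho R_{\rm mb}-1\}=\Gamma.$$

Now take $w_t=W$ for all $t$. Then $u_t^{\rm mb}=-1$ and $x_t^{\rm ml}\to(W+1)\Gamma=R_{\rm mb}+2\Gamma$. Hence $\mathrm{SV}_t\to v:=1-L/(2\Gamma)>0$, and

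$$u_t^{\rm ml}-u_t=2\,\mathrm{SV}_t\to2v,\qquad x_t^{\rm ml}-x_t=2\sum_{i<t}\rho^{t-1-i}\,\mathrm{SV}_i\to2v\Gamma.$$

All states and actions of these runs lie in a bounded interval. Choose time-invariant, nonnegative, convex and differentiable costs $b$ and $c$ with constant slopes $-C_b$ and $-C_c$ on that interval, for example scaled and shifted Huber functions. The excess cost at time $t$ then tends to $2v(C_b\Gamma+C_c)$. Averaging over $t\le T$ and dividing by $\frac1T\sum_{t=1}^T\mathrm{SV}_t\to v$ proves the claim. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Proposition 8

The subtraction in Appendix A.1 gives (3) with

$$g_{t,i}=\|A_{t-1}\cdots A_{i+1}B_i\|\le C_A\bar B\rho^{t-1-i}.$$

All row and column sums are at most $C_A\bar B/(1-\rho)$. Appendices A.2 and A.3 now apply unchanged. ∎

### C.2. Proof of Proposition 9

Take two trajectories of the mismatched system with the same initial state and disturbances. Put $\delta_t=\|x_t-x'_t\|$ and $d_t=\|u_t-u'_t\|$. Subtracting and unrolling gives

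$$\delta_t\le\sum_{i<t}C_A\rho^{t-1-i}\big(\|B\|d_i+\epsilon\delta_i\big).$$

On any finite horizon, row sums ($p=\infty$) and column sums ($p=1$) give $\|\delta\|_p\le\Gamma\|d\|_p+\kappa\|\delta\|_p$. Thus

$$\|\delta\|_p\le\Gamma_\epsilon\|d\|_p,\qquad p\in\{1,\infty\}. \tag{7}$$

All actions have norm at most $U$. By (7) with $p=\infty$, the state of λ-CLEAC stays within $2U\Gamma_\epsilon$ of the state of either controller run alone. For $\mathcal G^{\rm mb}$, this proves the state bound.

Now let $(x'_t,u'_t)$ be the trajectory of $\mathcal G^{\rm ml}$ run alone. The natural states computed in the two runs differ by $\sum_{i<t}A^{t-1-i}\big(r(x_i)-r(x'_i)\big)$, which has norm at most $2U\kappa\Gamma_\epsilon$. So the learned suggestion inside λ-CLEAC is within $2UK\kappa\Gamma_\epsilon$ of $u'_t$. It follows that $d_0=0$ and

$$d_t\le2U\big(\mathrm{SV}_t+K\kappa\Gamma_\epsilon\big)\qquad(t\ge1).$$

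By convexity and (7) with $p=1$, the difference of the regrets is at most $(C_b\Gamma_\epsilon+C_c)\sum_{t=1}^Td_t$, which gives the stated bound. ∎
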